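# A Short Proof of the Variational Risk Bound for Covariate-dependent Graphical Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta et al. (2023) estimate a covariate-dependent Gaussian graph by variational inference with a weighted pseudo-likelihood. Their main theorem bounds an $\alpha$-Rényi risk, uniformly over subjects and variables, by a multiple of $s^*\log(np)/n+s^*n^{-3/5}$. We give a self-contained proof consisting of one Gaussian calculation and the inequalities of Jensen and Markov. It needs no restricted eigenvalue estimate, no Gaussian tail bound and no control of the smoothing bias. It also works under weaker assumptions and removes the term $s^*n^{-3/5}$. An exact formula in the homogeneous case shows how the meaning of the risk depends on the scale of the weights.

## 1 Introduction

A Gaussian graphical model represents conditional independence by zeros in a precision matrix. When this matrix changes with a covariate, each subject has its own graph but supplies only one observation. Estimation must then draw on subjects with nearby covariates.

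Dasgupta et al. (2023) do this by placing kernel weights in the pseudo-likelihood of Besag (1975). For $n$ subjects and $p$ variables, they fit $np$ spike-and-slab regressions by variational inference. Their Theorem 1 bounds the risks of all these fits simultaneously. This article gives a simpler proof of that theorem.

### 1.1 Current Literature

The only earlier proof we know is the original one. It starts from a PAC-Bayes inequality that bounds the risk by the variational objective. This inequality goes back to Zhang (2006); see also Grünwald & Mehta (2020). It was developed for fractional posteriors by Bhattacharya et al. (2019), and for variational approximations by Yang et al. (2020) and Alquier & Ridgway (2020).

The remaining work is to bound the objective. The general Chebyshev-type bounds in the last two papers have failure probabilities too large for a union bound over $np$ regressions. Dasgupta et al. instead evaluate the objective at the prior restricted to a small box, and bound a quadratic term, a bias term and a noise term separately. Their Lemmas C.2 and C.3 use the restricted eigenvalue theorem of Zhou (2009), the Hanson–Wright inequality, a Gaussian maximal inequality and an assumed rate for the Kullback–Leibler minimizer.

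Another way to bound such an objective is to center a Gaussian distribution at the target, so that linear terms integrate to zero. We take this device from the regret analysis of Kakade & Ng (2004). Dalalyan & Tsybakov (2008) use a related comparison to obtain sparsity bounds without eigenvalue conditions on the design. Huang et al. (2026) use a centered comparison distribution for variational spike-and-slab inference in a well-specified linear model. Neither this device nor the PAC-Bayes inequality is ours. Our contribution is to show that together they make the rest of the original argument unnecessary.

### 1.2 Proposed formulation

The proof rests on three observations.

**Exact cancellation:** The responses enter the log-likelihood ratio only through its linear term. Under a distribution centered at the Kullback–Leibler minimizer, this term has mean zero for every data set. Noise and smoothing bias therefore disappear together.

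**A crude bound on the design:** The comparison variance may depend on the data. With a suitable choice, the design appears only inside a logarithm, and Markov's inequality for its sum of squares is enough.

**Comparison with zero:** Beyond its sparsity, we need only a bound on the norm of the Kullback–Leibler minimizer. This follows because it fits at least as well as the zero vector.

Sections 2 and 3 define the model and the estimator. Section 4 states the results, and Section 5 discusses them. The assumptions are in Appendix A and the proofs in Appendix B.

## 2 The weighted pseudo-likelihood (W-PL) model

Let $p\ge2$. Given covariates $\mathbf z=(z_1,\dots,z_n)$, the rows of $\mathbf X=(x_{ik})\in\mathbb R^{n\times p}$ are independent, and row $i$ has law $\mathcal N(0,\Sigma(z_i))$. Write $x_{i,-j}$ for row $i$ without its $j$-th entry. Let $\beta_j^*(z)$ be the coefficient vector in the regression of variable $j$ on the others under $\Sigma(z)$. It has at most $s_j^*$ nonzero entries for every $z$, and we put $s^*=\max_j s_j^*$.

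Subject $l$ gives observation $i$ a weight $w_{li}$ that depends only on $\mathbf z$. Dasgupta et al. use a bounded kernel $K$ and constants $c_l$ to set

$$
w_{li}=\frac{c_l}{\tau}K\Big(\frac{z_i-z_l}{\tau}\Big),\qquad \tau=n^{-1/5}. \tag{1}
$$

For subject $l$ and variable $j$, the weighted conditional likelihood $p^w$ is proportional to $\exp\{-L_j^l(\beta)\}$, where

$$
L_j^l(\beta)=\frac1{2\sigma_*^2}\sum_{i=1}^n w_{li}\,(x_{ij}-x_{i,-j}^{\mathrm T}\beta)^2
$$

and $\sigma_*^2>0$ is fixed. The parameter is $\theta=(\beta,\gamma)$, where $\gamma\in\{0,1\}^{p-1}$ marks the active coordinates. Under the prior $\pi$, the vector $\gamma$ has mass function $\pi(\gamma)$. Given $\gamma$, the active coefficients are independent $\mathcal N(0,\sigma_*^2)$ and the others are zero.

Up to a term free of the coefficients, the Kullback–Leibler divergence from the true law to the pseudo-likelihood of subject $l$ is $\sum_j\mathbf E\{L_j^l(\beta_j)\mid\mathbf z\}$. For a constant $C_0\ge1$, the sparse Kullback–Leibler minimizer is thus

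$$
\tilde\beta_j^l\in\operatorname*{argmin}_{\|\beta\|_0\le C_0s_j^*}\mathbf E\{L_j^l(\beta)\mid\mathbf z\}. \tag{2}
$$

Any measurable choice is allowed. Let $\tilde\gamma_j^l$ indicate its support, and put $\tilde\theta_j^l=(\tilde\beta_j^l,\tilde\gamma_j^l)$.

## 3 Block mean-field variational inference

Fix $\alpha\in(0,1)$. Define the negative log-likelihood ratio and the variational objective by

$$
r_j^l(\theta)=L_j^l(\beta)-L_j^l(\tilde\beta_j^l),\qquad
\Psi_j^l(q)=\alpha\int r_j^l\,dq+\mathrm{D_{KL}}(q\,\|\,\pi).
$$

The estimate $\hat q_j^l$ minimizes $\Psi_j^l$ over distributions under which the pairs $(\beta_k,\gamma_k)$ are independent. The objective of Dasgupta et al. differs from $\Psi_j^l/\alpha$ by a term free of $q$, so the estimates agree.

Our proof needs only that the family contain the distributions with fixed $\gamma$ and independent Gaussian active coefficients. It therefore also covers the family of Carbonetto & Stephens (2012) used for computation, with inclusion probabilities in $[0,1]$.

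## 4 Variational risk bounds

The risk is measured by

$$
d_\alpha(\theta,\tilde\theta_j^l)=-\frac1{1-\alpha}\log \mathbf E\big\{e^{-\alpha r_j^l(\theta)}\mid\mathbf z\big\}\ \in[-\infty,\infty). \tag{3}
$$

Here $e^{-r_j^l(\theta)}=p^w(\theta)/p^w(\tilde\theta_j^l)$, and the expectation is under the true law of $\mathbf X$.

We follow the identity that opens the proof of Lemma C.1 of Dasgupta et al., through which $d_\alpha$ enters their theorem. That identity also averages over $\mathbf z$, whereas their Section 4 conditions on $\mathbf z$. We cover both conventions. The display in their Section 4 has the likelihood ratio inverted, which we read as a misprint. With the inverted ratio, Jensen's inequality and (2) give $d_\alpha\le0$ on the whole parameter space $\{\|\beta\|_0\le C_0s_j^*\}$, leaving nothing to prove.

### 4.1 Continuous covariate-dependent model

Assumptions T′, K′ and P′ in Appendix A require bounded eigenvalues of $\Sigma(z)$, weights of order at most $n$, and enough prior mass on sparse supports. They all hold in the setting of the original theorem. We begin with the bound on the Kullback–Leibler minimizer.

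**Lemma 1.** *Under Assumptions T′ and K′, $\|\tilde\beta_j^l\|_2^2\le\overline\lambda/\underline\lambda$ for all $l$ and $j$, where $\underline\lambda$ and $\overline\lambda$ are the eigenvalue bounds in T′.*

**Theorem 1.** *Let Assumptions T′, K′ and P′ hold, and let $c_0,c_5>0$ be arbitrary. For each $\alpha\in(0,1)$, with probability at least $1-(np)^{-c_0}-(np)^{1-c_5s^*}$,*

$$
\max_{1\le l\le n}\ \max_{1\le j\le p}\int\frac1n\,d_\alpha(\theta,\tilde\theta_j^l)\,\hat q_j^l(d\theta)\le\frac{C}{1-\alpha}\,\frac{s^*\log(np)}{n}. \tag{4}
$$

*The constant $C$ depends only on $c_0,c_5,C_0,\sigma_*$ and the constants in the assumptions. The probability bound holds conditionally on $\mathbf z$, and hence unconditionally. It also holds unconditionally if the expectation in (3) is taken over both $\mathbf X$ and $\mathbf z$.*

Theorem 1 of Dasgupta et al. assumes their conditions T1–T5, K and P, the weights (1), and a rate for $\|\tilde\beta_j^l-\beta_j^*(z_l)\|$. It asserts that, for some positive constants, the left side of (4) is at most

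$$
C\,\frac{1+\alpha}{1-\alpha}\Big(\frac{s^*\log(np)}n+\frac{s^*}{n^{3/5}}\Big)
$$

with probability at least $1-c_2ne^{-c_3n}-c_4n/p^{c_0}-e^{-(c_5s^*-1)\log(np)}$. Since $(np)^{-c_0}\le n/p^{c_0}$, that theorem follows from (4) with $c_4=1$ and any $c_2,c_3>0$.

Those authors conjectured that the term $s^*n^{-3/5}$ could not be improved for continuous covariates. For the risk (3), it can be dropped. This is not a parametric rate for estimating $\beta_j^*(z)$, as the next subsection explains.

### 4.2 Covariate-independent underlying graph

This subsection interprets the risk and is not used in proving Theorem 1. Under misspecification, quantities such as (3) can be negative (Grünwald & Mehta, 2020). In the homogeneous case we can compute (3) exactly.

**Lemma 2.** *Under Assumptions T′ and K′, suppose that $\Sigma(z)\equiv\Sigma$ and that $\sigma_*^2$ is the conditional variance of variable $j$. Put $\delta^2=(\beta-\beta_j^*)^{\mathrm T}\Sigma_{-j,-j}(\beta-\beta_j^*)/\sigma_*^2$. Then $\tilde\beta_j^l=\beta_j^*$ and*

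$$
d_\alpha(\theta,\tilde\theta_j^l)=\frac1{2(1-\alpha)}\sum_{i=1}^n\log\big\{1+\alpha w_{li}(1-\alpha w_{li})\,\delta^2\big\},
$$

*with $\log t=-\infty$ for $t\le0$. If all $w_{li}\le1$, then $d_\alpha(\theta,\tilde\theta_j^l)\ge\frac\alpha2\big(\sum_iw_{li}\big)\log(1+\delta^2)$.*

In this setting, with weights at most one, (4) gives

$$
\int\log(1+\delta^2)\,d\hat q_j^l\le\frac{2C}{\alpha(1-\alpha)}\,\frac{s^*\log(np)}{\sum_iw_{li}}.
$$

This is an estimation bound with effective sample size $\sum_iw_{li}$.

If some $\alpha w_{li}>1$, however, then $d_\alpha=-\infty$ for large $\delta$. With fixed $c_l>0$ and $K(0)>0$, the weights (1) fall in this case once $n$ is large. At that scale, neither (4) nor the original bound implies consistency by itself. Theorem 1 covers both scales with the same proof.

## 5 Discussion

The risk bound does not depend on smoothness in the covariate, or on the covariate's distribution or dimension. Smoothness is needed for the separate question of how close $\tilde\beta_j^l$ is to $\beta_j^*(z_l)$. The proof of Theorem 1 also uses only the conditional second moments of the rows, so it applies to non-Gaussian data with the same second moments.

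## Appendices

### A Assumptions for the theoretical results

*Assumption on the data generating distribution:*

**Assumption T′ (Eigenvalues).** We have $s^*\ge1$, and all eigenvalues of every $\Sigma(z)$ lie in $[\underline\lambda,\overline\lambda]$, for constants $0<\underline\lambda\le\overline\lambda<\infty$.

*Assumptions on the model and prior:*

**Assumption K′ (Weights).** For a constant $C_w$, we have $0\le w_{li}\le C_wn$ for all $l,i$, and $\sum_iw_{li}>0$ for all $l$.

**Assumption P′ (Prior mass).** For a constant $C_\pi>0$, we have $\pi(\gamma)\ge p^{-C_\pi\max(\|\gamma\|_0,1)}$ whenever $\|\gamma\|_0\le C_0s_j^*$.

Assumption T′ is part of T1 and T5 of Dasgupta et al. Their weights are positive, being proportional to precisions in the working model. Their Assumption K gives $w_{li}\le cn^{1/5}$, as they note after their Theorem 1, so K′ holds. Assumption P′ weakens their Assumption P; the maximum avoids requiring $\pi(0)\ge1$.

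### B Proofs of main theorems

**Notations.** We omit the indices $l,j$ when they are fixed. Probabilities and expectations are conditional on $\mathbf z$ unless stated otherwise.

#### B.1 Proof of Lemma 1

Define $v\in\mathbb R^p$ by $v_j=1$ and $v_{-j}=-\tilde\beta$. The zero vector is feasible in (2), so

$$
\underline\lambda\,\|\tilde\beta\|_2^2\sum_iw_{li}\le\sum_iw_{li}\,v^{\mathrm T}\Sigma(z_i)v=2\sigma_*^2\,\mathbf EL(\tilde\beta)\le2\sigma_*^2\,\mathbf EL(0)\le\overline\lambda\sum_iw_{li}.
$$

Divide by $\underline\lambda\sum_iw_{li}$. ∎

#### B.2 Proof of Theorem 1

*Step 1: bounding the objective.* Put $T=C_wn\sum_{i,k}x_{ik}^2$, which does not depend on $l$ or $j$. Let $S$ be the support of $\tilde\beta$. Define $q_0$ by fixing $\gamma=\tilde\gamma$, setting $\beta_k=0$ for $k\notin S$, and drawing independently

$$
\beta_k\sim\mathcal N\Big(\tilde\beta_k,\frac{\sigma_*^2}{1+T}\Big),\qquad k\in S.
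$$

For every data set, $q_0$ belongs to the variational family.

The function $r$ is a quadratic polynomial in $\beta-\tilde\beta$ with no constant term. Its linear and off-diagonal terms have mean zero under $q_0$. Hence

$$
\alpha\int r\,dq_0=\frac{\alpha}{2(1+T)}\sum_{k\in S}\sum_{i=1}^nw_{li}x_{ik}^2\le\frac{|S|}2\,\frac T{1+T}.
$$

The formula for the divergence between two normal laws gives

$$
\mathrm{D_{KL}}(q_0\,\|\,\pi)=\log\frac1{\pi(\tilde\gamma)}+\frac{\|\tilde\beta\|_2^2}{2\sigma_*^2}+\frac{|S|}2\Big\{\log(1+T)-\frac T{1+T}\Big\}.
$$

Add these displays and use P′, Lemma 1 and $\max(|S|,1)\le C_0s^*$. For every data set,

$$
\Psi(\hat q)\le\Psi(q_0)\le C_\pi C_0s^*\log p+\frac{\overline\lambda}{2\sigma_*^2\underline\lambda}+\frac{C_0s^*}2\log(1+T). \tag{5}
$$

*Step 2: from the objective to the risk.* This is the standard PAC-Bayes argument. With the convention $1/\infty=0$, set

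$$
g(\theta)=\frac{e^{-\alpha r(\theta)}}{\mathbf Ee^{-\alpha r(\theta)}},\qquad Z=\int g\,d\pi.
$$

Tonelli's theorem gives $\mathbf EZ\le1$, so $Z$ is almost surely finite. Definition (3) says that $(1-\alpha)d_\alpha=\alpha r+\log g$.

Since $\Psi(\hat q)<\infty$ and $r\ge-L(\tilde\beta)$, the density $h=d\hat q/d\pi$ exists, and both $r$ and $\log h$ are $\hat q$-integrable. Also $\int(g/h)\,d\hat q\le Z$. Jensen's inequality now gives

$$
(1-\alpha)\int d_\alpha\,d\hat q=\Psi(\hat q)+\int\log\frac gh\,d\hat q\le\Psi(\hat q)+\log Z, \tag{6}
$$

where the integrals are well defined in $[-\infty,\infty)$.

*Step 3: the probability bound.* We have $\mathbf ET\le C_w\overline\lambda(np)^2$ and $\mathbf E\sum_{l,j}Z_j^l\le np$. By Markov's inequality, the bounds

$$
T\le C_w\overline\lambda\,(np)^{2+c_0},\qquad \sum_{l,j}Z_j^l\le(np)^{c_5s^*}
$$

hold together with probability at least $1-(np)^{-c_0}-(np)^{1-c_5s^*}$. On this event, (5) and (6) give, for all $l$ and $j$,

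$$
(1-\alpha)\int d_\alpha\,d\hat q_j^l\le(C_\pi C_0+c_5)s^*\log(np)+\frac{\overline\lambda}{2\sigma_*^2\underline\lambda}+\frac{C_0s^*}2\log\big\{1+C_w\overline\lambda(np)^{2+c_0}\big\}.
$$

Since $s^*\ge1$ and $np\ge2$, the right side is at most $Cs^*\log(np)$. Dividing by $n(1-\alpha)$ proves (4).

If (3) also averages over $\mathbf z$, read the expectations and probabilities in Steps 2 and 3 as unconditional. Step 1 is unchanged. ∎

#### B.3 Proof of Lemma 2

Put $\varepsilon_i=(x_{ij}-x_{i,-j}^{\mathrm T}\beta_j^*)/\sigma_*$ and $\xi_i=x_{i,-j}^{\mathrm T}(\beta-\beta_j^*)/\sigma_*$. These $2n$ variables are independent, with $\varepsilon_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,\delta^2)$. Thus $\mathbf EL(\beta)=\frac12(1+\delta^2)\sum_iw_{li}$, whose unique minimizer is the feasible vector $\beta_j^*$.

With $a_i=\alpha w_{li}$, we have $-\alpha r=\sum_ia_i(\varepsilon_i\xi_i-\xi_i^2/2)$. Integrating first over $\varepsilon_i$ and then over $\xi_i$ gives

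$$
\mathbf Ee^{-\alpha r}=\prod_i\mathbf Ee^{-a_i(1-a_i)\xi_i^2/2}=\prod_i\{1+a_i(1-a_i)\delta^2\}^{-1/2},
$$

where a factor is infinite if the expression in braces is not positive. This proves the formula.

If $w_{li}\le1$, then $a_i(1-a_i)\ge t_i$, where $t_i=\alpha(1-\alpha)w_{li}\in[0,1]$. Concavity gives $\log(1+t_i\delta^2)\ge t_i\log(1+\delta^2)$, and summing over $i$ gives the lower bound. ∎
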